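# Maximum Bias of Extended T-process Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extended t-process regression (eTPR) is a heavy-tailed alternative to Gaussian process regression (GPR) whose parameter estimates have bounded influence. We ask how far one outlier can move the fitted value when the parameters are re-estimated by maximum likelihood and the other responses have bounded mean square. Take one curve with $n$ points, a unit-variance Matérn kernel with estimated range, and a noise variance bounded away from zero. If a fixed fraction of the inputs are more closely spaced than the contaminated one, by a fixed factor, the maximum bias is $O(\sqrt n)$ under GPR but $e^{\Theta(n)}$ under eTPR. In this setting, a scale mixture of Gaussian processes attains $O(\sqrt n)$ if and only if its mixing variable is bounded, and none does better uniformly over the data. With unrestricted noise variance, we find the leading term of the exponent for several designs. With several curves sharing the noise variance, unit-variance kernels and fixed degrees of freedom, the maximum bias of eTPR is infinite once $n$ is large enough.

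## 1. Introduction

Consider $m$ curves, each observed with error at $n$ inputs in $\mathbb R^p$,
$$y_{il}=f_{0i}(x_{il})+\epsilon_{il},\qquad i=1,\dots,m,\quad l=1,\dots,n. \tag{1}$$
Wang, Shi and Lee (2017) fit (1) by the eTPR model. Given a scale $r_i$, the $i$th response vector is $N(0,r_i(K_i+\phi I))$, where $K_i$ is a kernel matrix. The scales are independent inverse gamma variables $\mathrm{IG}(\nu,\omega)$, and $r_i\equiv1$ gives GPR.

The two models have the same best linear unbiased predictor (BLUP), so their predictions can differ only through the parameter estimates. Propositions 2 and 3 of that paper identify when they do: for kernels with no free amplitude, such as the unit-variance Matérn kernel, and for $m>1$. Its Proposition 4 states that, for given $\nu$, the parameter estimator has a bounded influence function under eTPR and an unbounded one under GPR. The model is recommended in particular for outliers in sparsely sampled regions.

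Earlier criticism of such models says that they gain little. Zellner (1976) and Breusch et al. (1997) showed that multivariate $t$ errors reproduce Gaussian inferences in linear regression. Wang, Noh, Lee and Shi (2017) argued that eTPR approaches GPR as $n$ grows. Altamirano et al. (2024) proved that one outlier has unbounded influence on a GPR posterior, with the parameters held fixed. For estimated parameters on a regular grid, Bose et al. (2018) conjectured, and observed in simulations, that an outlier inflates the error variance and smooths the fit. The theory of conflict resolution shows that heavy-tailed prior information yields to conflicting data (O'Hagan and Pericchi, 2012). We know of no earlier rates for the maximum bias of the refitted BLUP.

In this paper we show that the advantage of eTPR in parameter estimation cannot be extended to worst-case prediction. For unit-variance kernels the comparison can be reversed, by a factor exponential in $n$ for one curve and by an infinite factor for several. For one curve the loss arises at inputs that are sparse relative to the rest of the design. We also give a lower bound for every mixing distribution, which shows that no other choice improves on the Gaussian order for such designs. The results cover the $t$-process of Shah et al. (2014), which is a special case of eTPR.

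Section 2 gives an example and defines the maximum bias. Section 3 treats one curve, Section 4 treats several, and Section 5 concludes. Proofs are collected in the appendices.

## 2. Maximum bias

For a first example, take the design used by Wang, Shi and Lee (2017), with $m=1$ and $n=30$. There are 29 equally spaced inputs on $[0,1.5]$ and one at 2. Use the kernel $e^{-\eta|u-v|}$ and their values $\nu=1.05$, $\omega=0.05$, and estimate $\eta$ and $\phi$. Let the first 29 responses be zero and the last be $M$. Under GPR, the fitted value at 2 never exceeds 12.1, whatever $M$ is. Under eTPR, it exceeds 4100 when $M=10^4$. Both bounds are proved in Appendix D.

Until Section 4 let $m=1$, and denote the distinct inputs by $x_1,\dots,x_n$, $n\ge2$. Let
$$y\mid r\sim N(0,r\Sigma),\qquad \Sigma=K+\phi I,\qquad r\sim\Pi,$$
where $\Pi$ is a given law on $(0,\infty)$ and $K=(k_\theta(x_i,x_l))$. The BLUP is $\hat f(u)=k_u^T\Sigma^{-1}y$, with $k_u=(k_\theta(u,x_i))_i$. The admissible parameters are $\theta\in\Theta$ and $\phi>0$ with $\phi\ge\phi_0$, where $\phi_0\ge0$ is a fixed floor.

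A kernel family has *unit variance* if $k_\theta(u,u)=1$. Our main example is the Matérn family with known $\alpha>0$,
$$k_\eta(u,v)=\rho(\eta\|u-v\|),\qquad \rho(t)=\frac{t^\alpha\mathcal K_\alpha(t)}{\Gamma(\alpha)2^{\alpha-1}},$$
where $\eta$ ranges over $(0,\infty)$ unless stated otherwise.

We replace the $j$th response by an arbitrary number $M$, so that
$$y=z+Me_j,\qquad z_j=0,\qquad \|z\|^2\le b^2n. \tag{2}$$
The bound on $z$ is assumed throughout. For a suitable $b$ it holds almost surely for large $n$ when the true function is bounded and the errors are i.i.d. with finite variance.

For each $M$, the parameters are estimated by maximum likelihood. The maximum need not be attained (Karvonen and Oates, 2023). We therefore let $\hat f(x_j)$ be any limit point of the BLUP along a sequence of admissible parameters whose likelihood tends to the supremum. All results hold for every such choice. Define
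$$B=\sup_{M\in\mathbb R}|\hat f(x_j)|.$$
This differs from the largest error at $x_j$ by at most $|f_0(x_j)|$, and we call it the *maximum bias*. We write $B_T$ under eTPR and $B_G$ under GPR. The parameters $\nu,\omega>0$ are fixed, except in Proposition 6(iii).

The analysis uses the classical separation of an elliptical density into angular and radial parts (see Tyler, 1987). Put
$$S=y^T\Sigma^{-1}y,\qquad D=(\det\Sigma)^{1/n},\qquad R=\frac{\|y\|^2}{SD},\qquad \psi(t)=(te^{1-t})^{n/2}\le1.$$
With $c_n=(n/(2\pi e))^{n/2}$ and $h(S)=E\,\psi(S/(nr))\le1$, the likelihood is
$$c_n(SD)^{-n/2}h(S)=c_n\|y\|^{-n}R^{n/2}h(S). \tag{3}$$

Let $v=1/(\Sigma^{-1})_{jj}$ be the leave-one-out variance at $x_j$. As $M\to\infty$, $R\to v/D$. If some parameter makes $v/D>1$, treating the outlier as signal earns the reward $(v/D)^{n/2}$ and pays the penalty $h(M^2/v)$. That penalty decays exponentially in $M^2$ under GPR, but only like $M^{-2\nu}$ under eTPR. This suggests that eTPR follows the outlier until $M\approx(v/D)^{n/(4\nu)}$. Lemmas 2 and 3 in Appendix A turn the suggestion into bounds.

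## 3. Models with $m=1$

### 3.1. Exponential bias

Let $d_i=\min_{l\ne i}\|x_i-x_l\|$. We use the following condition, with $\varepsilon\in(0,1)$ independent of $n$.

**(D)** The design contains at least $\varepsilon n$ disjoint pairs of points whose two members are within distance $(1-\varepsilon)d_j$ of each other.

For large $n$, (D) holds at the isolated input of the example. It also holds for the quantiles of a continuous positive density on $[0,1]$, at any location where the density is not maximal. For independent uniform inputs on $[0,1]^p$ and fixed $j$, it holds with probability arbitrarily close to one if $\varepsilon$ is small and $n$ is large (Appendix B).

**Proposition 1** *Let $\phi_0>0$.*

*(i) For every unit-variance family and every design,*
$$B_G\le C\sqrt n,\qquad B_T\le Cn^{3/2}(1+1/\phi_0)^{n/(4\nu)},$$
*where $C$ depends only on $b,\phi_0,\nu,\omega$.*

*(ii) For the Matérn family under (D), there is $c>0$ such that $B_T\ge e^{cn}$ for all large $n$. This also holds when $\phi_0=0$.*

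*(iii) For the Matérn family, if the isometries of the design act transitively on it, then $B_T\le Cn^{3/2}$.*

Part (ii) holds for every $z$ satisfying (2), so it does not rely on a special choice of clean data. Part (iii), which covers equally spaced points on a circle, shows that some condition on the design is needed.

### 3.2. Other mixing distributions

One might hope to do better by replacing the inverse gamma law. The next result shows that the bias is driven by values of $r$ whose probability is exponentially small.

**Proposition 2** *Let $\phi_0>0$, take the Matérn family and assume (D). There are positive $c,C,n_0$, depending only on $\alpha,p,\varepsilon,\phi_0$, such that for $n\ge n_0$, every law $\Pi$ and every $\tau>Cb^2$,*
$$P(\tau\le r\le2\tau)\ge e^{-cn}\quad\Longrightarrow\quad B\ge c\sqrt{n\tau}.$$
*Consequently, for a fixed law $\Pi$, $B=O(\sqrt n)$ if and only if $r$ is bounded. When $z=0$, $\liminf B/\sqrt n>0$ for every $\Pi$.*

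Thus GPR has the best worst-case order among all scale mixtures in this setting. A contaminated normal process shares that order. Gamma mixing gives $B\ge cn$, lognormal mixing gives $B\ge e^{c\sqrt n}$, and a mixing density with a polynomial tail gives $B\ge e^{cn}$.

### 3.3. Exact exponents

The original eTPR procedure puts no floor on $\phi$. Its bias can then grow faster than exponentially.

**Proposition 3** *Let $\phi_0=0$ and take the Matérn family.*

*(i) If $x_1,\dots,x_{n-1}$ are equally spaced on $[0,1.5]$, $x_n=2$ and $j=n$, then*
$$\log B_T=\frac{\alpha}{2\nu}\,n\log n+O(n),\qquad B_G=O\big(\sqrt{n\log n}\big).$$

*(ii) If the inputs are independent and uniform on $[0,1]^p$, then*
$$\max_j\log B_T=\frac{\alpha}{2\nu p}\,n\log\log n+O_P(n),\qquad \max_jB_G=O_P\big(\sqrt{n\log\log n}\big).$$

The proof of Proposition 1(ii) uses a range $1/\eta$ comparable to $d_j$, so a natural remedy is to forbid short ranges. For the exponential kernel we can say where this works.

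**Proposition 4** *Let $p=1$, $\alpha=1/2$, $\phi_0=0$ and $0<\eta\le\eta_*<\infty$. Let $x_i=F^{-1}(i/n)$, where $F$ has a continuous positive density $q$ on $[0,1]$, and let $x_j\to x\in(0,1)$. Put*
$$\bar q=\exp\int_0^1q\log q,\qquad \varrho=\frac{\bar q}{2q(x)}.$$
*Then $B_G=O(\sqrt n)$. If $\varrho<1$, then $B_T=O(n^{3/2})$. If $\varrho>1$, then*
$$\frac1n\log B_T\longrightarrow\frac{\log\varrho}{4\nu}.$$

The bias therefore becomes exponential where the design density falls below half its geometric mean. The factor one half appears because $v$ predicts a response from both sides, whereas $D$ is a geometric mean of one-sided prediction variances.

### 3.4. Kernels with a free amplitude

The simulations of Wang, Shi and Lee (2017) add a second kernel to
$$k_{se}(u,v)=\eta_0\exp\Big\{-\tfrac12\sum_l\eta_l(u_l-v_l)^2\Big\}.$$
Estimating the amplitude $\eta_0$ removes the penalty in (3), and then both models break down.

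**Proposition 5** *Let the kernel be $k_{se}+k'$, with $\eta_0,\dots,\eta_p$ estimated, where $k'$ is zero or belongs to any separately parametrized family. If $d_j>\min_id_i$, then $B=\infty$ for every law $\Pi$.*

## 4. Models with $m>1$

Now each curve has its own kernel parameter and scale, and $\phi$ is common. The first curve is contaminated as in (2), and $\|y_i\|^2\le b^2n$ for $i\ge2$.

**Proposition 6** *Let $m\ge2$ and let the kernels have unit variance.*

*(i) If $\phi_0>0$, then $B_G\le C\sqrt{mn}$ for all designs, where $C$ depends only on $b,\phi_0$.*

*(ii) If $(m-1)n>2\nu$, then $B_T=\infty$ for all designs and every $j$. Indeed, $\liminf_{M\to\infty}\hat f_1(x_{1j})/M>0$.*

*(iii) Suppose instead that $\nu>1$ is estimated, with $\omega=\nu-1$. Fix $m$, take the Matérn family, let the first design satisfy (D), and let $\|y_i\|^2/n$ be bounded away from zero for $i\ge2$. Then $B_T\ge\exp(e^{cn})$ for some $c>0$ and all large $n$.*

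In part (ii), the eTPR estimate of $\phi$ stays bounded however large the outlier is. This stability causes the breakdown, because a BLUP with bounded $\phi$ gives the outlier a weight bounded away from zero.

## 5. Concluding remarks

A bounded influence function for the covariance parameters does not protect the BLUP. For unit-variance kernels and a positive noise floor, GPR has maximum bias $O(\sqrt{mn})$. The bias of eTPR is exponential for one Matérn curve under (D), and infinite for several curves when $\nu$ is fixed and $(m-1)n>2\nu$.

The Gaussian bound does not mean that GPR recovers the true curve, since a large $\phi$ shrinks the whole fit toward zero. Our results concern global likelihood maximization and the worst size of outlier, so they do not contradict the reported gains of eTPR for moderate outliers. We have not determined the best constant in Proposition 1(ii), or the threshold in Proposition 4 for $\alpha\ne1/2$.

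## Appendix A. General bounds

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $M$ or $z$ unless we say so.

We have $v=\min\{w^T\Sigma w:w_j=1\}$, $D\ge\phi$ and $0\preceq K\Sigma^{-1}\preceq I$. In particular, $|\hat f(x_j)|\le\|y\|$. For unit-variance kernels,
$$\phi\le v,D\le1+\phi,\qquad \hat f(u)^2\le S,\qquad \Big|\sqrt S-\frac{|M|}{\sqrt v}\Big|\le\frac{\|z\|}{\sqrt\phi}. \tag{A.1}$$
The bound on $D$ is Hadamard's inequality. The second statement follows from Cauchy–Schwarz and $k_u^T\Sigma^{-1}k_u\le1$, and the third from the triangle inequality.

For $\mathrm{IG}(\nu,\omega)$, integration gives
$$h(S)=A_n(\nu)\Big(\frac{2\omega}{S}\Big)^{\nu}\Big(1+\frac{2\omega}{S}\Big)^{-n/2-\nu},\qquad A_n(\nu)=\Big(\frac{2e}{n}\Big)^{n/2}\frac{\Gamma(n/2+\nu)}{\Gamma(\nu)}. \tag{A.2}$$
By Stirling's formula, $A_n(\nu)\asymp n^{\nu-1/2}$, uniformly for $\nu$ in compact subsets of $(0,\infty)$. Hence, for fixed $\nu$ and $\omega$,
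$$h(S)\le Cn^{-1/2}(n/S)^\nu\quad(S>0),\qquad h(S)\ge cn^{-1/2}(n/S)^\nu\quad(S\ge n). \tag{A.3}$$

**Lemma 1** *Take any kernel family and any $\Pi$, and let $M>0$. If some admissible parameter has $R^{n/2}h(S)\ge\lambda^{n/2}\sup h$ with $\lambda>1$, then*
$$|\hat f(x_j)|\ge(1-1/\lambda)M-\|z\|.$$

**Proof**: By (3), $\liminf R\ge\lambda$ along every maximizing sequence. The vector of fitted values is $f=y-\phi\Sigma^{-1}y$. Since $\phi\le D$,
$$y^Tf=\|y\|^2-\phi S\ge(1-1/R)\|y\|^2.$$
Using $\|f\|\le\|y\|$, we get
$$Mf_j=y^Tf-z^Tf\ge\|y\|\{(1-1/R)\|y\|-\|z\|\}.$$
If the asserted bound is positive, it follows from $\|y\|\ge M$ on passing to the limit. Otherwise it is trivial. ♯

**Lemma 2** *Take a unit-variance family. Suppose that for every large $n$ some admissible parameter has $\phi\ge n^{-a}$ and $v/D\ge\Lambda_n$, where $a\ge0$ is fixed and $\liminf\Lambda_n>1$. Then*
$$\log B_T\ge\frac{n}{4\nu}\log\Lambda_n-O(\log n).$$

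**Proof**: Put $M=n^{-a'}\Lambda_n^{n/(4\nu)}$ for a constant $a'$. This grows at least exponentially. At the given parameter, $\Lambda_n\le1+1/\phi$, so $\phi$ and $v$ are bounded. By (A.1), for large $n$,
$$n\le S\le(1+1/n)^2M^2/v.$$
Hence $R^{n/2}\ge\Lambda_n^{n/2}/e$. Since $v\ge n^{-a}$, (A.3) gives
$$R^{n/2}h(S)\ge c\,n^{-1/2-a\nu+2a'\nu},$$
which exceeds $e$ for large $n$ if $a'$ is large enough. Lemma 1 with $\lambda=e^{2/n}$ yields $B_T\ge M/n-b\sqrt n$. ♯

**Lemma 3** *Take a unit-variance family and let $\Lambda\ge1$. Suppose that for every admissible parameter there is $w$ with $w_j=1$, $\|w\|\le L$ and $w^T\Sigma w\le\Lambda D$. Then*
$$B_T\le C\big(n^{3/2}+n^{1/2}\Lambda^{n/(4\nu)}\big).$$
*If instead $r$ is bounded, then $B\le C\sqrt{n(1+\log\Lambda)}$. The constants depend only on $L,b,\phi_0,\Pi$.*

**Proof**: Fix $\tau>0$ and let $|M|\ge C_1\sqrt n$ with $C_1$ large. Then $\phi'=\|y\|^2/(n\tau)$ is admissible. With any kernel parameter, it gives $D\le1+\phi'$ and $S\le n\tau$. The likelihood
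$$D^{-n/2}E\{(2\pi r)^{-n/2}e^{-S/(2r)}\}$$
decreases in both $D$ and $S$. Its supremum is therefore at least $c_n(\|y\|^2+n\tau)^{-n/2}h(n\tau)$.

At any admissible parameter, Cauchy–Schwarz gives
$$\Lambda SD\ge(w^Ty)^2\ge(|M|-Lb\sqrt n)^2.$$
By (3), far enough along a maximizing sequence,
$$h(S)\ge\tfrac12h(n\tau)(\kappa\Lambda)^{-n/2},\qquad \kappa=\frac{M^2+(b^2+\tau)n}{(|M|-Lb\sqrt n)^2}. \tag{A.4}$$

For eTPR, take $\tau=1$ and $|M|\ge C_1n^{3/2}$, so that $\kappa\le1+C/n$. Then (A.3) and (A.4) give $S\le Cn\Lambda^{n/(2\nu)}$.

If $r\le r_*$, choose $\tau$ with $P(\tau\le r\le2\tau)>0$. Since $\psi(t)\ge t^{n/2}$ for $t\le1$, we have $h(n\tau)\ge c2^{-n/2}$. Also $\kappa\le2$ for $|M|\ge C_1\sqrt n$. If $t=S/(nr_*)\ge1$, then $h(S)\le\psi(t)$, and (A.4) gives $t-1-\log t\le\log\Lambda+C$. Thus $S\le Cn(1+\log\Lambda)$.

In each case, use $|\hat f(x_j)|\le\sqrt S$ in the stated range of $M$, and $|\hat f(x_j)|\le|M|+b\sqrt n$ outside it. ♯

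## Appendix B. Properties of the Matérn kernel

The spectral density of $k_\eta$ is
$$s_\eta(\xi)=C_{\alpha,p}\,\eta^{2\alpha}(\eta^2+\|\xi\|^2)^{-\alpha-p/2}.$$
Its reproducing kernel Hilbert space has squared norm $\|g\|_k^2=C\int|\hat g|^2/s_\eta$. For $\eta=1$, this norm is equivalent to the Sobolev norm of order $\alpha+p/2$ (Wendland, 2005, Chapter 10). The function $\rho$ is decreasing. As $t\to\infty$, $\rho(t)\asymp t^{\alpha-1/2}e^{-t}$ and each derivative of $\rho$ is $O(t^\alpha e^{-t})$.

**Lemma 4** *Assume (D) and let $\phi=1+\phi_0$. Then some $\eta$ gives $v/D\ge e^{4\gamma}$, where $\gamma>0$ depends only on $\alpha,p,\varepsilon,\phi_0$.*

**Proof**: Take $\eta=T/d_j$ with $T\ge2$. Change coordinates so that $x_j=0$, $\eta=1$ and $d_j=T$. Let $\chi$ be smooth, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Put $g(x)=\rho(\|x\|)\chi(\|x\|-T)$. Bounding its derivatives up to order $\lceil\alpha+p/2\rceil$ gives
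$$\|g\|_k^2\le\delta_T:=CT^{2\alpha+p}e^{-2T}.$$

The function $g$ interpolates the vector $k_*=(k(x_i,x_j))_{i\ne j}$ at the other inputs. Let $K_*$ be their kernel matrix. The interpolant of least norm has squared norm $k_*^TK_*^{-1}k_*$, so
$$v=1+\phi-k_*^T(K_*+\phi I)^{-1}k_*\ge1+\phi-\delta_T.$$
Fischer's determinant inequality, applied to the pairs in (D) and the remaining single points, gives
$$D^n\le(1+\phi)^n\Big\{1-\frac{\rho((1-\varepsilon)T)^2}{(1+\phi)^2}\Big\}^{\varepsilon n}.$$
Hence, once $\delta_T<1$,
$$\log(v/D)\ge\log(1-\delta_T)+\varepsilon\,\frac{\rho((1-\varepsilon)T)^2}{(1+\phi)^2}.$$
Up to powers of $T$, the two terms decay like $e^{-2T}$ and $e^{-2(1-\varepsilon)T}$. Their sum is positive for a large fixed $T$. ♯

The next proof uses a bump function, as is standard in kernel interpolation, and a determinant bound of the kind in Seeger et al. (2008).

**Lemma 5** *(i) For a design in $[0,1]^p$, the values $\eta=1/d_j$ and $\phi=(nd_j^p)^{-2\alpha/p}$ give $v/D\ge c(nd_j^p)^{2\alpha/p}$.*

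*(ii) Let $w_j=1$ and $\sum_i|w_i|\le L$, and let $w_i=0$ when $\|x_i-x_j\|>\ell$. Suppose $\sum_iw_iP(x_i)=0$ for every polynomial $P$ of degree at most $\lfloor\alpha\rfloor$. Then, for all $\eta,\phi>0$,*
$$w^T\Sigma w\le CD\exp\Big\{\frac{2\alpha}{n}\sum_i\log^+\frac{\ell}{d_i}\Big\}.$$
*The constants depend only on $\alpha,p,L$.*

**Proof**: Let $g_0$ be smooth and supported in the open unit ball, with $g_0(0)=1$. Put $g(x)=g_0((x-x_i)/\delta)$ with $\delta=\min(d_i,1/\eta)$. A change of variables gives $\|g\|_k^2\le C(\eta\delta)^{-2\alpha}$. For any vector $u$ with $u_i=1$,
$$1=\Big(\sum_lu_lg(x_l)\Big)^2\le\|g\|_k^2\,u^TKu.$$
Therefore
$$v_i:=1/(\Sigma^{-1})_{ii}\ge\phi+c\min(1,\eta d_i)^{2\alpha}. \tag{B.1}$$

(i) By (B.1), $v\ge c$, so it remains to prove $D\le C\phi$. Let $u_\xi=(e^{\mathrm i\xi^Tx_l})_l$, so that $K=\int s_\eta(\xi)u_\xi u_\xi^*\,d\xi$.

Multiply $e^{\mathrm i\xi^Tx}$ by a smooth cutoff that equals one on $[0,1]^p$ and is supported in $(-\pi,\pi)^p$. Expanding the product in a Fourier series gives $u_\xi=\sum_{\mu\in\mathbb Z^p}\zeta(\xi-\mu)u_\mu$ for a fixed Schwartz function $\zeta$. By Cauchy–Schwarz,
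$$u_\xi u_\xi^*\preceq C\sum_\mu|\zeta(\xi-\mu)|\,u_\mu u_\mu^*.$$
Since $\eta\ge p^{-1/2}$, we have $s_\eta(\xi)\le C\eta^{2\alpha}(1+\|\xi\|)^{-2\alpha-p}$. Integrating, and using $1+\|\mu\|\le(1+\|\xi\|)(1+\|\xi-\mu\|)$, we obtain
$$K\preceq C\eta^{2\alpha}\sum_\mu(1+\|\mu\|)^{-2\alpha-p}u_\mu u_\mu^*.$$
For $a\ge0$, adding $a\,u_\mu u_\mu^*$ to a matrix that is at least $I$ multiplies its determinant by at most $1+an$. As $\phi=\eta^{2\alpha}n^{-2\alpha/p}$,
$$\log\det(I+K/\phi)\le\sum_\mu\log\Big\{1+C\Big(\frac{n^{1/p}}{1+\|\mu\|}\Big)^{2\alpha+p}\Big\}\le C'n.$$
The last step holds because $\log(1+C\|x\|^{-2\alpha-p})$ is integrable on $\mathbb R^p$.

(ii) Taylor's theorem at $x_j$ gives $|w^Tu_\xi|\le L\min(1,\ell\|\xi\|)^{\lfloor\alpha\rfloor+1}$. Integrating its square against $s_\eta(\xi)\le C\eta^{2\alpha}\|\xi\|^{-2\alpha-p}$ gives $w^TKw\le C(\eta\ell)^{2\alpha}$. Also $w^TKw\le L^2$. Hence
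$$w^T\Sigma w\le C\{\phi+\min(1,\eta\ell)^{2\alpha}\}.$$
By (B.1),
$$v_i\ge c\{\phi+\min(1,\eta\ell)^{2\alpha}\}\min(1,d_i/\ell)^{2\alpha}.$$
Hadamard's inequality for $\Sigma^{-1}$ gives $D^n\ge\prod_iv_i$, which completes the proof. ♯

**Uniform random designs**: We need four elementary facts about independent uniform inputs on $[0,1]^p$.

(a) A union bound gives $P(n^{1/p}d_i\le t)\le Ct^p$. Hence $n^{-1}\sum_i\log^+\{1/(n^{1/p}d_i)\}=O_P(1)$.

(b) Divide the cube into $\lceil(4n/\log n)^{1/p}\rceil^p$ equal cubic cells, each of volume $a$. Count the cells that contain exactly one input, lying in the central subcube of one third the side. The count has mean $3^{-p}n(1-a)^{n-1}\ge cn^{3/4}$. Moving one input changes it by at most two, so its variance is $O(n)$ by the Efron–Stein inequality. Thus $\max_jnd_j^p\ge c\log n$ with probability tending to one.

(c) Divide the cube into $\lfloor\{n/(3\log n)\}^{1/p}\rfloor^p$ cells. By a union bound, every cell contains at least two inputs with probability tending to one. After any one input is deleted, every point of the cube is then within $C(\log n/n)^{1/p}$ of the design.

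(d) Fix $t>0$ and use $\asymp n$ cells of diameter at most $tn^{-1/p}/2$. The number of cells containing at least two inputs has mean at least $c(t)n$ and variance $O(n)$. Together with (a), this proves the claim about (D) in Section 3.1.

## Appendix C. Proofs of the propositions

**Proof of Proposition 1**: For (i), apply Lemma 3 with $w=e_j$ and $\Lambda=1+1/\phi_0$. For (ii), combine Lemmas 2 and 4.

In (iii), the diagonal entries of $\Sigma^{-1}$ are all equal, so Hadamard's inequality gives $v\le D$. The vector $w$ attaining $v$ satisfies $\|w\|^2\le v/\phi\le1+1/\phi_0$. Apply Lemma 3 with $\Lambda=1$. ♯

**Proof of Proposition 2**: Use the parameter from Lemma 4, for which $v\ge\phi\ge1$, and take $c\le\gamma/2$. Divide $[\tau,2\tau]$ into $n$ equal intervals. One of them, with left endpoint $\tau'$, has probability at least $e^{-cn}/n$. Hence
$$h(n\tau')\ge n^{-1}e^{-cn}(1+1/n)^{-n/2}\ge e^{-\gamma n/2}/(2n).$$

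At $M=0$ we have $S\le b^2n<n\tau'$, so some $M>0$ gives $S=n\tau'$. If $C$ is large, (A.1) gives
$$M/\sqrt v\ge\sqrt{n\tau'}-b\sqrt n\ge e^{-\gamma/2}\sqrt{n\tau'}.$$
Thus $R\ge e^{-\gamma}v/D\ge e^{3\gamma}$, and $R^{n/2}h(S)\ge e^{\gamma n}/(2n)\ge e^{\gamma n/2}$ for $n\ge n_0$. Lemma 1 gives
$$B\ge(1-e^{-\gamma})e^{-\gamma/2}\sqrt{n\tau}-b\sqrt n.$$
Enlarging $C$ and reducing $c$ proves the implication.

If $r$ is unbounded, $P(\tau\le r\le2\tau)>0$ for arbitrarily large $\tau$, so $B/\sqrt n\to\infty$. If $r$ is bounded, Lemma 3 with $w=e_j$ gives $B=O(\sqrt n)$. If $z=0$, take $b=0$ and any $\tau$ with $P(\tau\le r\le2\tau)>0$. ♯

**Proof of Proposition 3**: (i) Since $\eta$ is free, we may halve all inputs. Then $d_n=1/4$ and $d_i\ge1/(2n)$. Lemma 5(i) lets us apply Lemma 2 with $\Lambda_n=cn^{2\alpha}$.

For the upper bounds, choose $\lfloor\alpha\rfloor+1$ inputs in $[0,3/4]$ whose mutual distances are bounded below independently of $n$. Let $w$ be $e_n$ minus their Lagrange extrapolation weights at $x_n$. Lemma 5(ii) with $\ell=1$ lets us apply Lemma 3 with $\Lambda=Cn^{2\alpha}$.

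(ii) By (b) and Lemma 5(i), with probability tending to one Lemma 2 applies at some $j$ with $\Lambda_n=c(\log n)^{2\alpha/p}$.

For the upper bounds we use local polynomial reproduction (Wendland, 2005, Theorem 3.14). For a cube and a fixed degree, it provides constants $h_0,C_1,C_2$ with the following property. Suppose every point of the cube is within $h_X\le h_0$ of a finite subset $X$. Then evaluation at any point $x$ of the cube is reproduced, on polynomials of that degree, by weights on $X$ that have absolute sum at most $C_1$ and are supported within $C_2h_X$ of $x$.

Apply this to the design without $x_j$, using (c). Lemma 5(ii) then holds for all $j$ with $\ell=C(\log n/n)^{1/p}$. By (a),
$$\frac1n\sum_i\log^+\frac{\ell}{d_i}\le\frac1p\log\log n+O_P(1).$$
Lemma 3 gives both upper bounds. ♯

**Proof of Proposition 4**: Put $x_0=0$, $\delta_i=x_i-x_{i-1}$ and $a_i=1-e^{-2\eta\delta_i}$. Let $\bar a$ be the geometric mean of $a_1,\dots,a_n$. By the mean value theorem, $\delta_i=1/\{nq(\xi_i)\}$ for some $\xi_i\in[x_{i-1},x_i]$. Hence, uniformly in $\eta\le\eta_*$,
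$$\bar a=\{1+o(1)\}\frac{2\eta}{n\bar q}.$$
For fixed $\phi$, let $Q(a)=a/2+(a^2/4+a\phi)^{1/2}$, the positive root of $Q^2=a(Q+\phi)$. It is increasing in $a$, and $Q(sa)\le sQ(a)$ for $s\ge1$.

*A lower bound for $D$.* In the Gaussian model, let $P_i$ be the variance of $f(x_i)$ given $y_1,\dots,y_{i-1}$. Then $D^n=\prod_i(P_i+\phi)$ and $P_1=1$. The Markov property gives
$$P_i=e^{-2\eta\delta_i}\frac{\phi P_{i-1}}{P_{i-1}+\phi}+a_i,\qquad i\ge2.$$
With $P_0:=P_n\le1$, the same relation holds for $i=1$ with "$\ge$" in place of "$=$".

Let $\bar P$ be the geometric mean of $P_1,\dots,P_n$. Geometric means are superadditive and $\sum\delta_i=1$, so
$$\bar P\ge e^{-2\eta/n}\phi\bar P/D+\bar a,\qquad D\ge\bar P+\phi.$$
With $D'=e^{2\eta/n}D$, these give $\bar a\le\bar P(1-\phi/D')\le(D'-\phi)^2/D'$. Therefore
$$D\ge e^{-2\eta_*/n}\{\phi+Q(\bar a)\}. \tag{C.1}$$

*A test vector.* Fix $\epsilon>0$ and put $a'=2(1+\epsilon)\varrho\,\bar a$. By continuity of $q$, there is $\epsilon'>0$ such that, for large $n$ and $N=\lfloor\epsilon'n\rfloor$, the $N$ gaps on each side of $x_j$ satisfy $2\eta\delta_i\le a'$. Set
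$$t=\frac{\phi}{\phi+Q(a')},\qquad T_l=t^{l-1}\Big(1-\frac{l-1}{N}\Big),\quad l=1,\dots,N+1.$$
Let $w_j=1$ and $w_{j\pm l}=-(T_l-T_{l+1})/2$ for $1\le l\le N$, and let the other entries be zero. We have
$$0\le T_l-T_{l+1}\le t^{l-1}(1-t)+1/N,\qquad \sum_iw_i=0,\qquad \sum_i|w_i|=2.$$
Since $s_\eta(\xi)\le\eta/(\pi\xi^2)$, Plancherel's identity gives
$$w^TKw\le2\eta\sum_i\delta_i\Big(\sum_{l\ge i}w_l\Big)^2\le\frac{a'}2\sum_{l=1}^NT_l^2.$$
Adding $\phi\|w\|^2$, we find
$$w^T\Sigma w\le\phi+\frac{a'+\phi(1-t)^2}{2(1-t^2)}+\frac{3\phi}{2N}=\phi+\frac{Q(a')}2+\frac{3\phi}{2N}.$$
The equality follows on substituting $a'=Q(a')^2/\{Q(a')+\phi\}$.

Now $Q(a')/2\le\max\{1,(1+\epsilon)\varrho\}Q(\bar a)$. By (C.1), Lemma 3 applies with $L=2$ and
$$\Lambda=(1+C_\epsilon/n)\max\{1,(1+\epsilon)\varrho\}.$$
As $\epsilon$ is arbitrary, all the upper bounds follow.

*The lower bound for $\varrho>1$.* Take $\eta=\eta_*$ and $\phi=n^{-3}$. The Markov property gives $\det K=\prod_{i\ge2}a_i$ and $(K^{-1})_{jj}=1/a_j+1/a_{j+1}-1$. It also shows that every diagonal entry of $K^{-1}$ is $O(n)$. Thus
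$$v\ge1/(K^{-1})_{jj}\sim\varrho\,\bar a,\qquad D\le(\det K)^{1/n}(1+\phi\,\mathrm{tr}\,K^{-1})\sim\bar a.$$
Lemma 2 applies with $\Lambda_n=\varrho+o(1)$. ♯

**Proof of Proposition 5**: Let $\Sigma_0=(e^{-\eta\|x_i-x_l\|^2/2})_{i,l}+I$, with associated values $v_0$ and $D_0$. Put $d=\min_id_i$. The Schur complement formula and Fischer's inequality give
$$v_0\ge2-ne^{-\eta d_j^2},\qquad D_0^n\le2^n(1-e^{-\eta d^2}/4).$$
Since $d_j>d$, a large $\eta$ gives $v_0/D_0>1$. Choose $\lambda\in(1,v_0/D_0)$, and then $S_*$ with $(v_0/D_0)^{n/2}h(S_*)>\lambda^{n/2}\sup h$.

Fix a kernel matrix $K'$ of $k'$. For large $M$, the matrix $\Sigma=M^2\Sigma_0/(v_0S_*)+K'$ is admissible. As $M\to\infty$, it gives $S\to S_*$ and $R\to v_0/D_0$. Since $h$ is continuous, Lemma 1 applies for all large $M$. ♯

**Proof of Proposition 6**: (i) Stack the curves. GPR is then a single Gaussian model on $mn$ points, with a block diagonal kernel matrix of unit diagonal. Lemma 3 applies with $w=e_j$ and $\Lambda=1+1/\phi_0$.

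For the other parts, let $S_i$ and $R_i$ refer to curve $i$. Since $K_1\preceq nI$, we have $K_1\Sigma_1^{-1}\succeq K_1/(n+\phi)$. Hence, for $M>0$ and any parameter,
$$\hat f_1(x_{1j})\ge\frac{M}{n+\phi}-\|z\|. \tag{C.2}$$

(ii) Here constants may depend on everything except $M$ and the estimated parameters. At a fixed admissible parameter, the likelihood is at least $cM^{-n-2\nu}$ for $M\ge1$. If $\phi\ge1$, then $S_1\ge M^2/(1+\phi)\ge M^2/(2\phi)$, so the likelihood is at most
$$C\phi^{-mn/2}S_1^{-n/2-\nu}\le C'M^{-n-2\nu}\phi^{\nu-(m-1)n/2}.$$
The last exponent is negative. Far along any maximizing sequence, $\phi$ is therefore bounded independently of $M$. Now apply (C.2).

(iii) By (3), the estimates maximize $\mathcal L=\prod_iR_i^{n/2}h(S_i)$. Write $r=\omega/W$ with $W\sim\mathrm{Gamma}(\nu,1)$, and put $s=S/(n\omega)$. We have $\psi(t)\le te^{1-t}$, and $(1+s)^{\nu+1}\ge\nu(\nu+1)s^2/2$ for $\nu\ge1$. Hence
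$$h(S)\le e\nu s(1+s)^{-\nu-1}\le\min\{e\nu s,\ 2e/(\nu s)\}.$$
It follows that $h(S_1)h(S_2)\le2e^2S_2/S_1$ for every $\nu>1$.

If $\phi\ge n^2$, then $\phi I\preceq\Sigma_i\preceq(1+1/n)\phi I$. Thus $R_i\le1+1/n$ and $S_2/S_1\le2b^2n/M^2$, and so
$$\mathcal L\le Cn/M^2\qquad\text{whenever }\phi\ge n^2. \tag{C.3}$$

For comparison, take $\phi$ and the first kernel from Lemma 4. For $i\ge2$, take the range so short that $K_i\succeq(1-1/n)I$. Then $R_i^{n/2}\ge1/2$ and $S_i\asymp n$. Put
$$\omega=e^{-\gamma n/(4m)},\qquad \nu=1+\omega,\qquad M=e^{1/\omega}.$$
By (A.1), $S_1\asymp M^2$ and $R_1^{n/2}\ge e^{\gamma n}$ for large $n$.

Every $S_i/(2\omega)$ then exceeds $n$, and $\nu\in[1,2]$. So (A.2) gives $h(S_i)\ge c(\omega/S_i)^\nu$, with $c$ independent of $\omega$. Using $M^{-2\omega}=e^{-2}$, we obtain
$$\mathcal L\ge c\,e^{\gamma n}(\omega/n)^{2m}M^{-2}=c\,e^{\gamma n/2}n^{-2m}M^{-2}.$$
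For large $n$ this exceeds the bound in (C.3). Every maximizing sequence therefore has $\phi<n^2$ eventually, and (C.2) gives $B_T\ge M/(2n^2)-b\sqrt n$. ♯

## Appendix D. The example of Section 2

Here $z=0$, so $R=v/D$ and $S=M^2/v$. Put $a=1-e^{-3\eta/28}$ and $a_{30}=1-e^{-\eta}$.

For eTPR, take $\eta=0.2$ and let $\phi\downarrow0$. Then $v\to a_{30}\approx0.181269$ and $\det\Sigma\to a^{28}a_{30}$, with $a\approx0.021201$. Thus $15\log R>29.18$ for small $\phi$. At $M=10^4$, formula (A.2) with $\log A_{30}(1.05)>2.44$ gives $\log h(S)>-21.12$. Lemma 1 with $\lambda=e^{8/15}$ yields $|\hat f(2)|>4100$, and $\hat f(2)$ has the sign of $M$.

For GPR, predicting $y_{30}$ by $e^{-\eta/2}y_{29}$ shows that $v\le2\phi+a_{30}$. Concavity gives $a_{30}\le(28/3)a$. Every one-step prediction variance is at least $\phi+a$, so $D\ge\phi+a$. Hence $R\le28/3$ at all parameters.

If $M^2>30$, taking $1+\phi=M^2/30$ and $\eta\to\infty$ makes $R^{15}h(S)\to1$. Along a maximizing sequence, every limit point $t$ of $S/30$ therefore satisfies $t-1-\log t\le\log(28/3)$. This forces $t<4.81$, and $|\hat f(2)|\le\sqrt{30\times4.81}<12.1$. If $M^2\le30$, then $|\hat f(2)|\le|M|<6$. ♯

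## References

Altamirano, M., Briol, F.-X., Knoblauch, J., 2024. Robust and conjugate Gaussian process regression. *ICML*. arXiv:2311.00463.

Bose, M., Hodges, J.S., Banerjee, S., 2018. Toward a diagnostic toolkit for linear models with Gaussian-process distributed random effects. arXiv:1805.01010.

Breusch, T.S., Robertson, J.C., Welsh, A.H., 1997. The emperor's new clothes: a critique of the multivariate t regression model. *Statistica Neerlandica* 51, 269–286.

Karvonen, T., Oates, C.J., 2023. Maximum likelihood estimation in Gaussian process regression is ill-posed. *Journal of Machine Learning Research* 24. arXiv:2203.09179.

O'Hagan, A., Pericchi, L., 2012. Bayesian heavy-tailed models and conflict resolution: a review. *Brazilian Journal of Probability and Statistics* 26, 372–401.

Seeger, M.W., Kakade, S.M., Foster, D.P., 2008. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory* 54, 2376–2382.

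Shah, A., Wilson, A.G., Ghahramani, Z., 2014. Student-t processes as alternatives to Gaussian processes. *AISTATS*. arXiv:1402.4306.

Tyler, D.E., 1987. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74, 579–589.

Wang, Z., Noh, M., Lee, Y., Shi, J.Q., 2017. A robust t-process regression model with independent errors. arXiv:1707.02014.

Wang, Z., Shi, J.Q., Lee, Y., 2017. Extended T-process regression models. arXiv:1705.05125.

Wendland, H., 2005. *Scattered Data Approximation*. Cambridge University Press.

Zellner, A., 1976. Bayesian and non-Bayesian analysis of the regression model with multivariate Student-t error terms. *Journal of the American Statistical Association* 71, 400–405.
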